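# A Short Proof of Risk-Aware Generalized Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized policy improvement (GPI) combines a set of policies into a new one by acting greedily on estimates of their values. Gimelfarb, Barreto, Sanner and Lee (2021) showed that its guarantees survive when the expected return is replaced by an entropic utility. Up to the estimation error, the new policy matches every source policy, and it is nearly optimal when some source task is close to the target. We give a shorter proof of both results. The first follows from a recursion for one number, the largest advantage of any source policy over the GPI policy. The second follows from one further line that compares returns on a common trajectory. A single argument covers episodic and discounted problems and every risk parameter. It uses no convex duality, Bellman optimality equation or fixed-point theorem, and it gives the best possible constant in the improvement bound.

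## 1 Introduction

A *reinforcement learning* (RL) agent that has solved several tasks should be able to reuse its solutions when the reward changes. *Generalized policy improvement* (GPI) [1] does this by evaluating each old policy on the new task and taking the action with the highest estimated value under any of them. When rare losses matter, these values should account for risk. Gimelfarb et al. [6] use the *entropic utility* for this purpose and prove two guarantees. Their *improvement bound* compares the GPI policy with the source policies, and their *transfer bound* compares it with the optimum.

Their proofs have three layers. The improvement bound is obtained by passing between the upper envelopes of the true and estimated utilities. The transfer bound is split by the triangle inequality into two perturbation lemmas, each with its own Bellman recursion. Both lemmas rest on a non-expansion property derived by convex duality. Finally, the two bounds and the two lemmas are proved again for discounted problems, with the help of a fixed-point result from [2].

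**Contributions.** We prove all four statements (Theorems 1, 2, 5 and 6 in the arXiv version of [6]) from the definition of the utility. There are three simplifications.

1. We bound the worst gap between a source policy and the GPI policy directly. Two inequalities at the next state then replace the envelope calculations.
2. We change the reward inside the total return. This removes all four perturbation lemmas and the duality argument.
3. We treat the horizon and the discount as one sequence of weights. The gap vanishes with the remaining weight, so the discounted case needs no separate proof or fixed point.

For the episodic improvement bound, the result is a shorter backward recursion based on the same properties of the utility. For the other three statements, entire parts of the argument disappear (Table 1).

**Related Work.** The closest work is [6], which contains the only proofs of these entropic bounds that we know. It follows the risk-neutral analysis of Barreto et al. [1]. Improvement over several policies appeared earlier as parallel rollout [3], and has since been studied for switching policies [12] and distributional objectives [10].

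The individual ideas we use have precedents. Bounding a worst-case loss in terms of itself is the method of Singh and Yee [11] for policies that are greedy for an approximate optimal value function. Mortensen and Talebi [9] adapt it to recursive entropic risk. Lemma 1 below is classical [5, 8]. Hau et al. [7] handle discounted entropic objectives through time-dependent values. Chehade et al. [4] bound the transfer loss by reward differences along the trajectories of an optimal policy and a source policy. They work with expected returns and an occupancy penalty, and obtain the same coefficient $2\gamma/(1-\gamma)$ on the estimation error as we do.

| | Recursions over time | Convex duality | Optimality equation | Fixed-point result |
|---|:-:|:-:|:-:|:-:|
| Gimelfarb et al. [6] | 6 | ✓ | ✓ | ✓ |
| **This paper** | 1 | ✗ | ✗ | ✗ |

*Table 1: What is used to prove the two bounds in the episodic and discounted settings.*

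## 2 Preliminaries

### 2.1 Markov Decision Process

A *Markov decision process* (MDP) has a state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $P$ and a bounded reward $r(s,a,s')$. All rewards and policies are measurable. Both $P$ and $r$ may depend on time, in which case suprema of rewards also range over time. A *deterministic Markov policy* $\sigma$ is a sequence of maps $\sigma_t:\mathcal S\to\mathcal A$.

Fix summable weights $c_0,c_1,\ldots\ge 0$. The *return* and the *remaining weight* at time $h\geq 0$ are

$$
G_h(r)=\sum_{t\ge h}c_t\,r(s_t,a_t,s_{t+1}),\qquad L_h=\sum_{t\ge h}c_t .
$$

Episodic problems have $c_t=\mathbf 1\{t\le T\}$, and discounted problems have geometric weights.

### 2.2 Entropic Utility Maximization

Fix $\beta\in\mathbb R$. For a bounded random variable $X$, let

$$
U_\beta[X]=\frac1\beta\log\mathbb E\big[e^{\beta X}\big]\quad(\beta\ne0),\qquad U_0[X]=\mathbb E[X].
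$$

The utility of a policy $\sigma$ is

$$
\mathcal Q^\sigma_h(s,a;r)=U_\beta[G_h(r)],
$$

where the trajectory starts from $s_h=s$, $a_h=a$ and follows $\sigma$ afterwards. Put $\mathcal Q^*_h=\sup_\sigma\mathcal Q^\sigma_h$. A policy is *optimal* for $r$ if it attains this supremum at every $h,s,a$. The supremum may be taken over deterministic Markov policies or over any larger class, including randomized policies that depend on past states and actions. The proofs are the same in each case.

### 2.3 Transfer Learning

All tasks share $P$ and the weights. We write $r$ for the target reward and omit it from $\mathcal Q$. We are given deterministic Markov *source policies* $\pi_1,\dots,\pi_n$, together with estimates of their target utilities satisfying

$$
\big|\tilde{\mathcal Q}^{\pi_i}_h(s,a)-\mathcal Q^{\pi_i}_h(s,a)\big|\le\varepsilon c_h\qquad\text{for all } i,h,s,a. \tag{1}
$$

A *GPI policy* is any deterministic Markov policy $\pi$ with

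$$
\pi_h(s)\in\operatorname*{arg\,max}_{a\in\mathcal A}\ \max_{i}\ \tilde{\mathcal Q}^{\pi_i}_h(s,a)\qquad\text{for all } h,s. \tag{2}
$$

## 3 Risk-Aware Transfer Learning

### 3.1 A Motivating Example

Take one state and two actions, with rewards $0$ and $-2\varepsilon$. Let the only source policy $\pi_1$ always take the first action. Its utilities for the two actions at time $h$ are $0$ and $-2\varepsilon c_h$, so estimating both by $-\varepsilon c_h$ satisfies (1). The policy $\pi$ that always takes the second action then satisfies (2), and for every $\beta$,

$$
\mathcal Q^\pi_h=\mathcal Q^{\pi_1}_h-2\varepsilon L_{h+1}.
$$

The action at time $h$ is prescribed, and each later decision loses $2\varepsilon c_t$. We show next that no MDP or set of source policies can lose more.

### 3.2 Risk-Aware Generalized Policy Improvement

The utility enters the argument through two elementary facts.

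**Lemma 1.** *For every $\beta\in\mathbb R$:*

*(a) (comparison) If $X,Y$ are bounded, $b\in\mathbb R$ and $X\le Y+b$ almost surely, then $U_\beta[X]\le U_\beta[Y]+b$.*

*(b) (policy evaluation) If $\sigma$ is a deterministic Markov policy and $s'\sim P(\cdot\mid s,a)$, then*

$$
\mathcal Q^\sigma_h(s,a)=U_\beta\big[c_h\,r(s,a,s')+\mathcal Q^\sigma_{h+1}(s',\sigma_{h+1}(s'))\big].
$$

The improvement bound holds for arbitrary source policies.

**Theorem 1 (Improvement).** *Under (1) and (2), for all $h,s,a$,*

$$
\mathcal Q^\pi_h(s,a)\ \ge\ \max_i\mathcal Q^{\pi_i}_h(s,a)-2\varepsilon L_{h+1}.
$$

Section 3.1 shows that equality can hold. When the source policies are optimal for their own tasks, we can also compare $\pi$ with the target optimum.

**Theorem 2 (Transfer).** *Assume (1) and (2), and suppose that each $\pi_i$ is optimal for a bounded reward $r_i$. Put $\delta_r=\min_i\|r-r_i\|_\infty$. Then for all $h,s,a$,*

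$$
0\ \le\ \mathcal Q^*_h(s,a)-\mathcal Q^\pi_h(s,a)\ \le\ 2\delta_rL_h+2\varepsilon L_{h+1}.
$$

The three proofs are in Appendix A.

### 3.3 Episodic and Discounted MDPs

The statements of [6] follow by choosing the weights.

**Episodic MDPs.** Take $c_t=\mathbf 1\{t\le T\}$. After time $T$, extend the policies arbitrarily and set the estimates to zero, so that (1) and (2) hold trivially there. For $h\le T$, conditions (1) and (2) are the hypotheses of [6], and $L_h=T-h+1$. Hence

$$
\mathcal Q^\pi_h\ge\max_i\mathcal Q^{\pi_i}_h-2(T-h)\varepsilon,
$$

and, for optimal source policies,

$$
|\mathcal Q^\pi_h-\mathcal Q^*_h|\le2(T-h+1)\delta_r+2(T-h)\varepsilon .
$$

These imply Theorems 1 and 2 of [6], where the coefficient of $\varepsilon$ is $2(T-h+1)$.

**Discounted MDPs.** Let $\gamma\in(0,1)$. In [6], a policy $\sigma(s,z)$ also observes the accumulated discount $z\in[0,1]$. Its utility is

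$$
\mathcal J^\sigma(s,a,z)=U_\beta\Big[\sum_{t\ge0}z\gamma^t\,r(s_t,a_t,s_{t+1})\Big],
$$

with $s_0=s$, $a_0=a$ and $a_t=\sigma(s_t,z\gamma^t)$ for $t\ge1$. The estimates satisfy $|\tilde{\mathcal J}^{\pi_i}-\mathcal J^{\pi_i}|\le\varepsilon z$, and $\pi(s,z)$ maximizes $\max_i\tilde{\mathcal J}^{\pi_i}(s,\cdot,z)$.

Fix $z$ and take $c_t=z\gamma^t$. Read each policy as $\sigma_t(s)=\sigma(s,c_t)$, and put $\tilde{\mathcal Q}^{\pi_i}_t(s,a)=\tilde{\mathcal J}^{\pi_i}(s,a,c_t)$. Then $\mathcal Q^\sigma_t(s,a)=\mathcal J^\sigma(s,a,c_t)$, so (1) and (2) hold. At $h=0$ we obtain

$$
\mathcal J^\pi\ge\max_i\mathcal J^{\pi_i}-\frac{2\gamma\varepsilon}{1-\gamma}\,z,
$$

and, for optimal source policies,

$$
|\mathcal J^\pi-\mathcal J^*|\le\frac{2(\delta_r+\gamma\varepsilon)}{1-\gamma}\,z .
$$

These imply Theorems 5 and 6 of [6], which have $\varepsilon$ in place of $\gamma\varepsilon$.

## 4 Conclusion

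The guarantees of risk-aware GPI come from two comparisons. A greedy decision at time $t$ widens the gap to the source policies by at most $2\varepsilon c_t$. Replacing the target reward by the nearest source reward moves every return by at most $\delta_rL_h$. Lemma 1 carries both through the utility, and convexity plays no part. Only the first comparison needs a Bellman equation, so it is the step to revisit for criteria such as the conditional value-at-risk of the total return.

## A Proofs of Theoretical Results

### A.1 Proof of Lemma 1

For $\beta=0$, the claims are monotonicity and the tower property of expectation. Let $\beta\neq0$.

(a) The maps $x\mapsto e^{\beta x}$ and $y\mapsto\beta^{-1}\log y$ are both increasing or both decreasing, so $U_\beta[X]\le U_\beta[Y+b]$. Factoring out $e^{\beta b}$ gives $U_\beta[Y+b]=U_\beta[Y]+b$.

(b) We have $G_h(r)=c_hr(s,a,s')+G_{h+1}(r)$. By the Markov property,

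$$
\mathbb E\big[e^{\beta G_h(r)}\,\big|\,s'\big]=e^{\beta c_hr(s,a,s')}\,e^{\beta\mathcal Q^\sigma_{h+1}(s',\sigma_{h+1}(s'))}.
$$

Take expectations and apply $\beta^{-1}\log$. ∎

### A.2 Proof of Theorem 1

Define the gap

$$
D_h=\sup_{i,s,a}\big(\mathcal Q^{\pi_i}_h(s,a)-\mathcal Q^\pi_h(s,a)\big).
$$

Since $|G_h(r)|\le\|r\|_\infty L_h$, Lemma 1(a) gives $|D_h|\le2\|r\|_\infty L_h$, so $D_h\to0$.

Fix $h$ and $i$, and put $t=h+1$. At any state $s'$, rule (2) provides an index $j$ with $\tilde{\mathcal Q}^{\pi_i}_t(s',\pi_{i,t}(s'))\le\tilde{\mathcal Q}^{\pi_j}_t(s',\pi_t(s'))$. By (1) and the definition of $D_t$,

$$
\mathcal Q^{\pi_i}_t(s',\pi_{i,t}(s'))\ \le\ \mathcal Q^{\pi_j}_t(s',\pi_t(s'))+2\varepsilon c_t\ \le\ \mathcal Q^{\pi}_t(s',\pi_t(s'))+D_t+2\varepsilon c_t .
$$

The two ends do not involve $j$. Add $c_hr(s,a,s')$ to both and apply $U_\beta$ with $s'\sim P(\cdot\mid s,a)$. By Lemma 1, $\mathcal Q^{\pi_i}_h(s,a)\le\mathcal Q^\pi_h(s,a)+D_t+2\varepsilon c_t$. Since $i,s,a$ were arbitrary,

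$$
D_h-D_{h+1}\le2\varepsilon c_{h+1}.
$$

Summing from $h$ onwards gives $D_h\le2\varepsilon L_{h+1}$. ∎

### A.3 Proof of Theorem 2

Choose $k$ with $\|r-r_k\|_\infty=\delta_r$. A given policy has the same trajectory law in both tasks, and $|G_h(r)-G_h(r_k)|\le\delta_rL_h$ on every trajectory. For any policy $\sigma$, apply Lemma 1(a), the optimality of $\pi_k$, and Lemma 1(a) again:

$$
\mathcal Q^\sigma_h(s,a;r)\ \le\ \mathcal Q^\sigma_h(s,a;r_k)+\delta_rL_h\ \le\ \mathcal Q^{\pi_k}_h(s,a;r_k)+\delta_rL_h\ \le\ \mathcal Q^{\pi_k}_h(s,a;r)+2\delta_rL_h .
$$

By Theorem 1, the right side is at most $\mathcal Q^\pi_h(s,a)+2\varepsilon L_{h+1}+2\delta_rL_h$. Taking the supremum over $\sigma$ gives the upper bound. The lower bound holds because $\pi$ is one of the policies in that supremum. ∎
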